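\documentclass[12pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\rd}{\mathrm d}
\newcommand{\OX}{\overline X}
\newcommand{\mm}{\mathfrak m_\alpha}
\newcommand{\sd}{\mathfrak s_\alpha}
\newcommand{\GG}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\Law}{Law}

\begin{document}

\title[Sharp threshold for the uniform-in-time mean-field limit]{The sharp noise threshold for the uniform-in-time mean-field limit of the rescaled Consensus-Based Optimization}
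\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine in which moments the rescaled Consensus-Based Optimization (CBO) system with non-degenerate noise stays close to its mean-field limit for all times. For any drift $\lambda$ and noise $\sigma$, the $p$-th moment of the coupling error is $O(N^{-p/2})$ uniformly in time if $1\le p<1+2\lambda/\sigma^2$, and is unbounded in time if $p\ge1+2\lambda/\sigma^2$. The marginal laws stay within $O(1/N)$ of their limit. One initial moment suffices, and the rescaling parameter $\kappa$ need not be small: for objectives such as the Rastrigin function, every $\kappa\in(0,1)$ is allowed at low temperature.
\end{abstract}

\maketitle

\section{Introduction}

Consensus-Based Optimization (CBO) \cite{PTTM,CCTT} is a derivative-free method for minimizing a function $f:\RR^d\to\RR$ that may be neither convex nor smooth. A swarm of particles explores at random and is attracted by a weighted average of its own positions, the \emph{consensus point}
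\[
\mm(\mu):=\frac{\int x\,e^{-\alpha f(x)}\mu(\rd x)}{\int e^{-\alpha f(x)}\mu(\rd x)} .
\]
We use the anisotropic noise $D(x):=\operatorname{diag}(|x_1|,\dots,|x_d|)$ of \cite{CJLZ}. The \emph{rescaled} CBO studied in \cite{HK,HKS} is the system
\begin{equation}\label{particle}
\rd X^i_t=-\lambda(X^i_t-c^N_t)\,\rd t+\sigma\big(\delta I_d+D(X^i_t-c^N_t)\big)\rd B^i_t,\qquad c^N_t:=\kappa\,\mm(\rho^N_t),
\end{equation}
for $i=1,\dots,N$. Here $\rho^N_t:=\frac1N\sum_i\delta_{X^i_t}$, the $B^i$ are independent Brownian motions, and the $X^i_0$ are i.i.d.\ with law $\rho_0$, independent of the noise. The original method corresponds to $\kappa=1$, $\delta=0$. We couple \eqref{particle} with independent copies of its mean-field limit,
\begin{equation}\label{meanfield}
\rd \OX^i_t=-\lambda(\OX^i_t-\bar c_t)\,\rd t+\sigma\big(\delta I_d+D(\OX^i_t-\bar c_t)\big)\rd B^i_t,\qquad \bar c_t:=\kappa\,\mm(\rho_t),
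\end{equation}
where $\rho_t:=\Law(\OX^i_t)$ and $\OX^i_0=X^i_0$. Convergence to a minimizer is usually proved for \eqref{meanfield} at large times, so one wants error bounds that do not deteriorate as $t\to\infty$.

\subsection{Related results}

Quantitative mean-field limits on bounded time intervals were obtained in \cite{FKR,GHV}. Our starting point is the theorem of Huang and Kouhkouh \cite{HK}, who proved for $\delta\ge0$ that
\begin{equation}\label{HKbound}
\sup_{t\ge0}\EE|X^i_t-\OX^i_t|^2\le C/N
\end{equation}
if $\rho_0$ has sixteen moments, $\lambda$ is large compared with $\sigma^2$, and $\kappa$ is small. Their proof takes $\kappa<1/(2C_1)$, where $C_1$ satisfies $|\mm(\mu)|^2\le C_1\int|x|^2\rd\mu$ for all $\mu$. Let $x^*\neq0$ be a minimizer and $b=e^{-\alpha(f(0)-f(x^*))}$. The measure $(1-b)\delta_0+b\delta_{x^*}$ shows that $C_1\ge1/(4b)$, so this $\kappa$ is exponentially small in $\alpha$.

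Several uniform-in-time results for other CBO models have followed.

\noindent\textbullet\ Gerber, Hoffmann, Kim and Vaes \cite{GHKV} proved \eqref{HKbound} for the original model, with $f$ bounded and Lipschitz and $\sigma$ exponentially small in $\alpha$. Regularized weights are treated in \cite{CLS} and a kinetic model in \cite{HHK}, again under $\alpha$-dependent restrictions on the noise.

\noindent\textbullet\ Bayraktar, Ekren and Zhou \cite{BEZ} obtained a weak error $O(1/N)$ for smooth functionals of a model confined to a bounded domain, by the method of Delarue and Tse \cite{DT}. Rates beyond the Monte Carlo rate for other mean-field diffusions can be found in \cite{LL,GGP}.

\noindent\textbullet\ Bianchi, Dragomir and Priser \cite{BDP} proved long-time error bounds at large $\alpha$ for a scheme with additive noise and a clipped consensus point.

To our knowledge, \cite{HK} remains the best published estimate for \eqref{particle}, and none of these works shows that its restriction on the noise is necessary.

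\subsection{Two key observations}

Let $\delta>0$. If the centre in \eqref{meanfield} is frozen at $c$, the invariant density is $\prod_k\pi(x_k-c_k)$, where
\begin{equation}\label{pi}
\pi(y)\propto(\delta+|y|)^{-p_*-1}\exp\Big(-\frac{(p_*-1)\delta}{\delta+|y|}\Big),\qquad p_*:=1+\frac{2\lambda}{\sigma^2}.
\end{equation}
Such power tails are typical of multiplicative noise \cite{Goldie}. They rule out any proof based on high moments of the particles when $\sigma$ is large. The first observation is that the consensus point is controlled by a \emph{quantile} of the swarm. The median has moments of order proportional to $N$, even if each particle has only one.

The second observation is that the exponentially large sensitivity of $\mm$ comes from measures with almost no mass near the minimizers, and the noise removes such measures in unit time. After that, the sensitivity is governed by the spread of the Gibbs density
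\[
\gamma:=\frac{e^{-\alpha f}}{\int e^{-\alpha f}\rd x},\qquad x_\alpha:=\int x\gamma\,\rd x,\qquad \sd^2:=\int|x-x_\alpha|^2\gamma\,\rd x .
\]
This spread tends to zero as $\alpha\to\infty$ when the minimizer is unique.

\subsection{Main contribution}

Theorem \ref{main} concerns arbitrary $\lambda,\sigma,\delta>0$, the class of objectives of \cite{HK}, and initial laws with one moment. It states that, for large $N$,
\[
\sup_{t\ge0}\EE|X^i_t-\OX^i_t|^p\ \begin{cases}\le CN^{-p/2}&\text{if }1\le p<p_*,\\ =\infty&\text{if }p\ge p_*.\end{cases}
\]
In particular, \eqref{HKbound} holds if and only if $2\lambda>\sigma^2$. For every noise strength, the law of any fixed number of particles is within $O(1/N)$ of its limit in the $1$-Wasserstein distance, although $f$ and the diffusion coefficient are only locally Lipschitz.

We require that $\kappa\,\sd(1+\log\alpha)$ be below a constant independent of $\alpha$, and that $\kappa<1/\Lambda$, where $\Lambda$ compares the upper and lower growth of $f$. This always allows $\kappa$ of order $1/\log\alpha$. For the Rastrigin function it allows every $\kappa\in(0,1)$ once $\alpha$ is large (Remark \ref{rem:range}). Some condition of this kind is necessary (Remark \ref{rem:fail}). For $\delta=0$ we obtain \eqref{HKbound} with $2\lambda>\sigma^2$ and one initial moment, but only for small $\kappa$ (Remark \ref{rem:zero}). We do not treat $\kappa=1$, and the prefactors in our estimates depend on $\alpha$ and $d$.

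\section{Sharp uniform-in-time mean-field limit estimate}

\begin{assum}\label{ass}
The function $f$ has a minimum $\underline f$, and there are constants $s_0\ge0$ and $L_f,\ell,c_\ell,C_\ell,c_u,C_u>0$ such that, for all $x,y\in\RR^d$,
\begin{enumerate}
\item $|f(x)-f(y)|\le L_f(1+|x|+|y|)^{s_0}|x-y|$;
\item $c_\ell|x|^\ell-C_\ell\le f(x)-\underline f\le c_u|x|^\ell+C_u$.
\end{enumerate}
\end{assum}

Set $\Lambda:=(c_u/c_\ell)^{1/\ell}\ge1$. If $f(x)/|x|^\ell$ has a positive limit at infinity, $\Lambda$ can be taken arbitrarily close to $1$. Throughout, Assumption \ref{ass} holds and
\begin{equation}\label{standing}
\lambda,\sigma,\delta>0,\qquad \alpha\ge1,\qquad 0<\kappa\le\bar\kappa<1/\Lambda,\qquad \textstyle\int|x|\,\rd\rho_0<\infty .
\end{equation}
The case $\alpha<1$ is covered by replacing $(f,\alpha)$ with $(\alpha f,1)$. We put $\Lambda':=(\Lambda+1/\bar\kappa)/2$.

A constant is \emph{structural} if it depends only on $d,\lambda,\sigma,\delta,\bar\kappa,\int|x|\rd\rho_0$ and the constants of Assumption \ref{ass}. In particular it does not depend on $\alpha$ or $\kappa$. The letter $K$ denotes structural constants. The letter $C$ denotes constants that may also depend on $\alpha$, $\kappa$ and integrability exponents, but not on $t$ or $N$ unless stated. Both may change from line to line. We write $\mu(g)=\int g\,\rd\mu$, $\jb x=(1+|x|^2)^{1/2}$, $\mathsf B_r=\{|x|\le r\}$, and $\|\cdot\|_q$ for the norm of $L^q(\Omega)$. The system \eqref{particle} is well posed, since its coefficients are locally Lipschitz with linear growth.

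We begin with a quantile version of the growth bound on $\mm$ in \cite{GHV}.

\begin{lemma}\label{lem:m}
If $\mu(\mathsf B_r)\ge\theta>0$, then $|\mm(\mu)|\le\Lambda'r+K/\theta$. Moreover, $\int(|x|^2+|\nabla f|^2)\gamma\,\rd x\le K$ and $1/(K\alpha)\le\sd\le K$.
\end{lemma}

\begin{proof}
Since $c_u<c_\ell\Lambda'^\ell$, for $|x|\ge\max(\Lambda'r,K)$ we have $f(x)-\max_{\mathsf B_r}f\ge|x|^\ell/K$. As $\alpha\ge1$, this gives $\gamma(x)/\mu(\gamma)\le\theta^{-1}e^{-|x|^\ell/K}$ for such $x$, and the first claim follows. Taking $\mu$ uniform on $\mathsf B_1$ gives $\gamma(x)\le Ke^{-|x|^\ell/K}$ for $|x|\ge K$. Hence each moment of $\gamma$ has a structural bound. Finally, integration by parts gives $d=\alpha\int(x-x_\alpha)\cdot\nabla f\,\gamma\,\rd x\le K\alpha\sd$.
\end{proof}

The next result takes the place of the moment estimates of \cite{HK}. It needs no relation between $\lambda$ and $\sigma$.

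\begin{theorem}\label{thm:conf}
There are structural constants $a,\theta,R>0$ with the following property. Let $\GG:=\{\mu:\mu(\mathsf B_R)\ge\theta\}$. For all $t\ge0$, $N\ge1/a$ and integers $1\le j\le aN$,
\begin{gather}
\PP\big(\rho^N_s\notin\GG\text{ for some }s\in[t,t+1]\big)\le Ke^{-aN},\label{conf}\\
\EE|X^i_t|+\|c^N_t\|_j\le K\sqrt N.\label{crude}
\end{gather}
If the particles start instead from deterministic points of $\mathsf B_L$, $L\ge1$, then $\|c^N_t\|_j\le KL\sqrt N$.
\end{theorem}

\begin{proof}
For $v\in[0,\infty)^N$, let $S_j(v):=\sum_{|I|=j}\prod_{i\in I}v_i$, and let $\med(v)$ be the $\lceil N/2\rceil$-th smallest entry. We write $|X_t|$ and $\jb{X_t}$ for the vectors with entries $|X^i_t|$ and $\jb{X^i_t}$. Let $1\le j\le N/4$. Outside any set of $j-1$ indices, at least $N/4$ entries are at least $\med(v)$. Therefore
\begin{equation}\label{sym1}
jS_j(v)\ge\tfrac N4\med(v)\,S_{j-1}(v).
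\end{equation}
This has two consequences:
\begin{equation}\label{sym2}
\tbinom Nj\med(v)^j\le4^jS_j(v),\qquad S_j\big(v+\med(v)\mathbf 1\big)\le16^jS_j(v).
\end{equation}
The first follows by iteration. For the second, integrate $\frac{\rd}{\rd u}\log S_j(v+u\mathbf1)\le4j/(\med(v)+u)$ over $0\le u\le\med(v)$.

In Steps 1--3 the initial points $x^i$ are deterministic.

\emph{Step 1: a rough bound.} By Lemma \ref{lem:m}, $|c^N_s|\le K\med\jb{X_s}$. So the drift of $\jb{X^i_s}^2$ is at most $K(\jb{X^i_s}^2+\med\jb{X_s}^2)$. The noises are independent, so by \eqref{sym1} the drift of $S_j(\jb{X_s}^2)$ is at most $KjS_j(\jb{X_s}^2)$. The Gr\"onwall and Cauchy--Schwarz inequalities give
\begin{equation}\label{rough}
\EE\big[S_j(\jb{X_s})^2\big]\le\tbinom Nj e^{Kjs}S_j(\jb x)^2 .
\end{equation}

\emph{Step 2: a fraction of the swarm follows a shrinking ball.} We bound the mass of the ball from below with a bump function, an idea used for the mean-field equation in \cite{FKR}. Fix $k_0\in(\bar\kappa\Lambda',1)$. For $T,R_1\ge1$ to be chosen, set
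\[
v_i:=R_1+|x^i|,\qquad b_s:=2\med(v)e^{-\lambda s},\qquad Y^i_s:=X^i_s/b_s,\qquad \hat c_s:=c^N_s/b_s.
\]
Coordinatewise, $\rd Y^i_k=\lambda\hat c_k\,\rd s+\sigma(\delta/b_s+|Y^i_k-\hat c_k|)\,\rd B^i_k$. Suppose for the moment that
\begin{equation}\label{tube}
|\hat c_s|\le k_0\quad\text{and}\quad b_s\ge\delta .
\end{equation}
Let $\psi(y):=(1-|y|^2)_+^3$. When $Y^i=y$ and $u:=1-|y|^2>0$, the drift of $\psi(Y^i)$ is at least
\[
12\sigma^2u\sum_ky_k^2(y_k-\hat c_k)^2-Ku^2\ \ge\ \frac{12\sigma^2}{d}\,u\,\big(y\cdot(y-\hat c)\big)^2-Ku^2 .
\]
Since $k_0<1$, this is nonnegative when $u$ is below a structural constant. Hence the drift is at least $-K_1\psi(Y^i)$ everywhere. Also, with $h(y):=\sum_k\jb{y_k}$, the drift of $h(Y^i)$ is at most a constant $K_2$. Neither $K_1$ nor $K_2$ depends on $T$ or $R_1$.

Choose $T$ such that $2(d+K_2T)e^{-\lambda T}\le1/64$, and let $\theta:=e^{-K_1T}/10$. The process $A_s:=\frac1N\sum_i\psi(Y^i_s)$ starts from $A_0\ge\frac12(\frac34)^3>\frac15$. Let $\varsigma$ be the first time it reaches $\theta$. Up to time $\varsigma\wedge T$ we have $\rho^N_s(\mathsf B_{b_s})\ge\theta$, hence $|c^N_s|\le\bar\kappa\Lambda'b_s+K/\theta$. As $b_s\ge2R_1e^{-\lambda T}$, we can fix a structural $R_1$ such that \eqref{tube} holds up to that time. Then $e^{K_1s}A_s-A_0$ is bounded below by a martingale with quadratic variation at most $K/N$. On $\{\varsigma\le T\}$ this martingale reaches $-1/10$. The exponential martingale inequality gives
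\begin{equation}\label{exit}
\PP(\varsigma\le T)\le e^{-N/K}.
\end{equation}

\emph{Step 3: contraction.} For each set of indices $I$, the process $\prod_{i\in I}(h(Y^i_s)+K_2(T-s))$ stopped at $\varsigma\wedge T$ is a nonnegative supermartingale. Moreover,
\[
|X^i_T|\le b_Th(Y^i_T),\qquad b_T\big(h(Y^i_0)+K_2T\big)\le\tfrac1{64}\big(v_i+\med(v)\big).
\]
By \eqref{sym2}, $\EE[S_j(|X_T|)\mathbf 1_{\varsigma>T}]\le4^{-j}S_j(v)$. By \eqref{rough} and \eqref{exit}, the complementary event contributes at most $e^{-N/K}\binom Nj^{1/2}K^jS_j(v)$. Since $\binom Nj\le(e/a)^{aN}$ for $j\le aN$, this is also at most $4^{-j}S_j(v)$ for a small structural $a\le1/4$. Thus
\begin{equation}\label{contr}
\EE S_j(|X_T|)\le2^{-j}S_j(R_1\mathbf1+|x|),\qquad 1\le j\le aN .
\end{equation}

\emph{Step 4: iteration.} Let $M:=\max(R_1,\rho_0(|\cdot|))$, or $M:=\max(R_1,L)$ for deterministic data. The bounds $\EE S_j(|X_{nT}|)\le\binom NjM^j$, $j\le aN$, hold for $n=0$. If they hold for $n$, then expanding the products shows that $v^{(n)}:=R_1\mathbf1+|X_{nT}|$ satisfies
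\[
\EE S_j(v^{(n)})\le\tbinom Nj(R_1+M)^j\le\tbinom Nj(2M)^j .
\]
By \eqref{contr} and the Markov property they hold for $n+1$, and hence for all $n$.

Now \eqref{sym2} gives $\PP(\med(v^{(n)})>16M)\le2^{-\lfloor aN\rfloor}$. Apply Step 2 on the at most two intervals $[nT,(n+1)T]$ needed to cover $[t,t+1]$. This proves \eqref{conf} with $R=32M$, after decreasing $a$. Finally, \eqref{rough} gives $\EE S_j(\jb{X_t})\le\binom Nj^{3/2}(KM)^j$ for all $t$. The moment bounds follow from exchangeability, \eqref{sym2} and $|c^N_t|\le K\med\jb{X_t}$.
\end{proof}

By Lemma \ref{lem:m}, $|\mm|\le R_0$ on $\GG$ for a structural $R_0$. From now on, estimates in $L^q(\Omega)$ are understood for $q\ge2$ and $N\ge Kq$. By \eqref{conf}, \eqref{crude} and H\"older's inequality,
\begin{equation}\label{bad}
\big\|(1+|c^N_t|)^2\mathbf 1_{\rho^N_t\notin\GG}\big\|_q\le C/N,\qquad \|c^N_t\|_q\le C .
\end{equation}

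We next change variables by $x_k=\sinh z_k$. A particle with centre $c$ then satisfies
\begin{equation}\label{zsde}
\begin{gathered}
\rd z_k=\mathsf b(z_k,c_k)\,\rd t+\Sigma(z_k,c_k)\,\rd B_k,\\
\Sigma(z,c):=\sigma\frac{\delta+|\sinh z-c|}{\cosh z},\qquad \mathsf b(z,c):=-\lambda\frac{\sinh z-c}{\cosh z}-\frac{\Sigma(z,c)^2}2\tanh z .
\end{gathered}
\end{equation}
For $|c|\le R_0$ these coefficients are bounded and Lipschitz in $(z,c)$ with structural constants, and $\Sigma\ge1/K$. We keep the same name for a function in both variables. The norms $\|g\|_{L^1}$, $\|g\|_{C^{1/2}}$ (bounded H\"older) and $\|g\|_{BL}$ (bounded Lipschitz) refer to the variable $z$, while $\partial_k:=\partial/\partial x_k$. Note that $\rd z=\rd x/\prod_k\jb{x_k}\le\rd x$.

Let $\Gamma_\tau$ be the density of $\mathcal N(0,\tau I_d)$. We use the following heat kernel bounds. In the cited statement the Gaussians are centred on a flow of the drift, which can be omitted when the drift is bounded.

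\begin{lemma}[{\cite[Theorem 1.2]{MPZ}}]\label{lem:kernel}
Consider an SDE whose coefficients are measurable in time, bounded, Lipschitz in space and uniformly elliptic. It has a transition density $\mathsf p$, and for $0<\tau:=t-s\le2$ and $j=1,2$,
\[
K^{-1}\Gamma_{\tau/K}(z-z')\le\mathsf p(s,z;t,z')\le K\Gamma_{K\tau}(z-z'),\qquad|\nabla_z^j\mathsf p|\le K\tau^{-j/2}\Gamma_{K\tau}(z-z').
\]
Here $K$ depends only on $d$ and the bounds on the coefficients. In particular, it is structural for \eqref{zsde} with any deterministic centre $c:[0,\infty)\to\mathsf B_{R_0}$.
\end{lemma}

Write $\Delta_t:=c^N_t-\bar c_t$. The following lemma collects what the classical coupling \cite{Szn} gives on short time windows. A restart on windows is also used in \cite{BDP}.

\begin{lemma}\label{lem:window}
\begin{enumerate}
\item Equation \eqref{meanfield} has a unique strong solution. It satisfies $\rho_t\in\GG$, $|\bar c_t|\le R_0$ and $|\bar c_t-\bar c_s|\le C|t-s|^{1/2}$. Also, $\sup_{t\le2}\|\Delta_t\|_q\le CN^{-1/2}$.
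\item For $t\ge1$, the measure $\rho_t$ has density at most $K$ in the variable $z$, and $\rho_t(\gamma)\ge1/K$. There is a random probability measure $\nu_t$ with the same two properties such that, for every deterministic $g$,
\[
\|(\rho^N_t-\nu_t)(g)\|_q\le CN^{-1/2}\|g\|_{BL}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tilde c(\mu)$ be the projection onto $\mathsf B_{R_0}$ of $\kappa\mu(x\gamma)/\max\{\mu(\gamma),\theta\min_{\mathsf B_R}\gamma\}$. Then $\tilde c=\kappa\mm$ on $\GG$. Moreover $|\tilde c(\mu)-\tilde c(\mu')|\le C|(\mu-\mu')(\Psi)|$, where $\Psi:=(\gamma,x\gamma)$ satisfies $\|\Psi\|_{BL}\le C$. With $\tilde c$ as centre, the particle system and the McKean--Vlasov equation have bounded Lipschitz coefficients in $z$, so both are well posed.

Start the truncated particles $z^i$ from independent points with average law $\mu_0$. Let $\mu_s$ be the truncated mean-field flow from $\mu_0$. Let $\tilde z^i$ solve \eqref{zsde} with centre $\tilde c(\mu_s)$ and with the initial point and noise of $z^i$. The $\tilde z^i_s$ are independent with average law $\mu_s$, so $\|\frac1N\sum_ig(\tilde z^i_s)-\mu_s(g)\|_q\le CN^{-1/2}\|g\|_\infty$. By the Burkholder--Davis--Gundy (BDG) inequality, $\phi(s):=\max_i\|z^i_s-\tilde z^i_s\|_q^2$ satisfies $\phi(s)\le C_S\int_0^s(\phi+1/N)$ for $s\le S$. Hence, uniformly in the initial laws,
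\begin{equation}\label{finite}
\Big\|\frac1N\sum_ig(z^i_s)-\mu_s(g)\Big\|_q\le C_SN^{-1/2}\|g\|_{BL},\qquad s\le S.
\end{equation}

(1) Take $\mu_0=\rho_0$. By \eqref{conf}, the true and truncated particles coincide on $[0,S]$, with empirical measure in $\GG$, outside an event of exponentially small probability. Letting $N\to\infty$ in \eqref{finite} gives $\mu_s(g)\ge\theta$ for every bounded Lipschitz $g\ge\mathbf1_{\mathsf B_R}$. So $\mu_s\in\GG$, and the truncated solution solves \eqref{meanfield}. For any solution of \eqref{meanfield}, $\rho_t(\Psi)$ is continuous and $\rho_t(\gamma)>0$. On a bounded interval, two solutions therefore solve a common equation with a milder truncation, which gives uniqueness. The H\"older bound holds because $\Psi$ is Lipschitz and the coefficients of \eqref{zsde} are bounded. The bound on $\Delta_t$ follows from \eqref{finite} and \eqref{bad}.

(2) Evolve a measure in $\GG$ for one unit of time by \eqref{zsde}, with a deterministic centre in $\mathsf B_{R_0}$. By Lemma \ref{lem:kernel}, the result has density at most $K$ everywhere. Its density is at least $1/K$ on a structural ball that carries half the mass of $\gamma$. This proves the claims on $\rho_t$. If $\rho^N_{t-1}\in\GG$, let $\nu_t$ be the truncated flow at time $1$ from $\rho^N_{t-1}$; otherwise let $\nu_t:=\rho_t$. Then apply \eqref{finite} conditionally on the past at time $t-1$, and use \eqref{conf}.
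\end{proof}

Let $P_{s,t}$ be the transition operator of \eqref{meanfield}, with $\bar c$ regarded as given, and put
\[
\mathcal L_cu:=\sum_k\Big[-\lambda(x_k-c_k)\partial_ku+\frac{\sigma^2}2(\delta+|x_k-c_k|)^2\partial_k^2u\Big],\qquad \HH u:=\sum_k\big(|\partial_ku|+\jb{x_k}|\partial_k^2u|\big).
\]
The coefficients of \eqref{zsde} with centre $\bar c$ are H\"older in space and time. So for bounded continuous $g$, the function $u_s:=P_{s,t}g$ is a classical solution of $\partial_su+\mathcal L_{\bar c_s}u=0$ for $s<t$ \cite[Chapter 1]{Fri}. We always write $\tau=t-s$ and $w_\beta(\tau):=(1+\tau^{-\beta})e^{-\lambda\tau}$.

\begin{lemma}\label{lem:back}
Let $g$ be bounded and continuous, and $u_s=P_{s,t}g$.
\begin{enumerate}
\item If $\tau\le1$, then $\tau^{1/2}|\nabla_zu_s(z)|+\tau\,\HH u_s(z)\le K\int\Gamma_{K\tau}(y)|g(z+y)-g(z)|\,\rd y$.
\item If $g$ is $1$-Lipschitz in $x$, then $\|\HH u_s\|_\infty\le Kw_{1/2}(\tau)$ and
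\[
\|\partial_ku_s\|_{C^{1/2}}+\|\jb{x_k}\partial_k^2u_s\|_{C^{1/2}}\le Cw_{3/4}(\tau).
\]
\item If $\tau\ge1$, then $\|\HH u_s\|_\infty\le Ke^{-\lambda\tau}\min(\|g\|_\infty,\|g\|_{L^1})$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{chain}
\partial_ku=\frac{\partial_{z_k}u}{\cosh z_k},\qquad\jb{x_k}\partial_k^2u=\frac{\partial^2_{z_k}u-\tanh z_k\,\partial_{z_k}u}{\cosh z_k}.
\end{equation}
So (1) follows from Lemma \ref{lem:kernel} and $\int\nabla^j_z\mathsf p\,\rd z'=0$.

(2) The coordinates are independent scalar diffusions with Lipschitz coefficients. Two solutions with the same noise stay ordered, and the mean of their difference decays like $e^{-\lambda\tau}$. Thus $P_{s,t}$ contracts the Lipschitz constant in each $x_k$ by the factor $e^{-\lambda\tau}$. By the semigroup property it suffices to treat $\tau\le1$.

Let first $d=1$. As $|g(z+y)-g(z)|\le|y|e^{|y|}\cosh z$, Lemma \ref{lem:kernel} gives $|\partial_z^ju_s(z)|\le K\tau^{(1-j)/2}\cosh z$ for $j=1,2$. It also gives $|u-g(z)|\le Kr\cosh z$ on $[s,s+r^2]\times[z-r,z+r]$, where $r:=\sqrt\tau/2$. By the interior Schauder estimate \cite[Chapter 3]{Fri}, the $\frac12$-H\"older seminorm of $\partial_z^2u_s$ on $[z-\frac r2,z+\frac r2]$ is at most $Cr^{-5/2}\cdot r\cosh z\le C\tau^{-3/4}\cosh z$. Now use \eqref{chain}, together with the supremum bounds for points more than $r/2$ apart.

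For general $d$, $P_{s,t}$ is a tensor product of scalar operators. Apply the scalar result in the variable $x_k$, and then the other factors. They preserve the bounds already obtained. By Lemma \ref{lem:kernel}, they also turn the supremum bound $K\tau^{-1/2}$ into a $\frac12$-H\"older bound $K\tau^{-3/4}$ in the other variables.

(3) For $1\le\tau\le2$, Lemma \ref{lem:kernel} bounds $\nabla_zu_s$ and $\nabla^2_zu_s$ by $K\min(\|g\|_\infty,\|g\|_{L^1})$. For $\tau>2$, apply (2) to $u_{t-1}$.
\end{proof}

We can now control the consensus point for all times, in every $L^q$. We compare the two dynamics through the backward equation, a device also used in \cite{DT,XH}.

\begin{lemma}\label{lem:Delta}
There is a structural $\eps_1>0$ such that, if $\kappa\,\sd(1+\log\alpha)\le\eps_1$, then
\begin{equation}\label{Delta}
\sup_{t\ge0}\|\Delta_t\|_q\le CN^{-1/2},\qquad\sup_{t\ge0}\|(\rho^N_t-\rho_t)(g)\|_q\le CN^{-1/2}\|g\|_{C^{1/2}} .
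\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal D_s:=\mathcal L_{c^N_s}-\mathcal L_{\bar c_s}$, so that $|\mathcal D_su|\le K(|\Delta_s|+|\Delta_s|^2)\HH u$. For $u_s=P_{s,t}g$, Lemma \ref{lem:back} gives
\begin{equation}\label{Hu}
\|\HH u_s\|_\infty\le Kw_{3/4}(\tau)\|g\|_{C^{1/2}}.
\end{equation}
By It\^o's formula, the processes $M^i_r:=u_r(X^i_r)-u_0(X^i_0)-\int_0^r\mathcal D_su_s(X^i_s)\rd s$, $r\le t$, are orthogonal local martingales. By \eqref{bad} and \eqref{Hu}, $\|\sup_r|M^i_r|\|_q\le C\|g\|_{C^{1/2}}$, so they are martingales. Since $\rho_s(u_s)$ is constant, for $0\le t_0\le t$,
\begin{equation}\label{duhamel}
(\rho^N_t-\rho_t)(g)=(\rho^N_{t_0}-\rho_{t_0})(u_{t_0})+\frac1N\sum_i(M^i_t-M^i_{t_0})+\int_{t_0}^t\rho^N_s(\mathcal D_su_s)\,\rd s .
\end{equation}
Take $t_0=0$. The first term is a centred average of bounded i.i.d.\ variables. By both sides of the BDG inequality, the second has $L^q$ norm at most $\frac CN(\sum_i\|[M^i]_t\|_{q/2})^{1/2}\le CN^{-1/2}\|g\|_{C^{1/2}}$. In the third, we use $|\Delta_s|\le2R_0$ when $\rho^N_s\in\GG$, and \eqref{bad} otherwise. This yields
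\begin{equation}\label{volterra}
\|(\rho^N_t-\rho_t)(g)\|_q\le CN^{-1/2}\|g\|_{C^{1/2}}+K\int_0^t\big\|\,|\Delta_s|\,\rho^N_s(\HH u_s)\big\|_q\,\rd s .
\end{equation}
By \eqref{Hu}, the second bound in \eqref{Delta} follows from the first.

To prove the first, let $\varphi_t:=(x-\mm(\rho_t))\gamma$, which we treat componentwise. Then $\|\varphi_t\|_{BL}\le C$ and
\begin{equation}\label{ident}
\rho^N_t(\gamma)\,\Delta_t=\kappa\,(\rho^N_t-\rho_t)(\varphi_t).
\end{equation}
Lemma \ref{lem:window}(2) gives
\begin{equation}\label{mclose}
|\mm(\rho_t)-x_\alpha|\le K\sd,\qquad t\ge1 .
\end{equation}
Let $t\ge2$. By \eqref{mclose} and Lemma \ref{lem:m}, $\|\varphi_t\|_{L^1}\le K\sd$ and $\|\nabla_z\varphi_t\|_{L^1}\le K(1+\alpha\sd)\le K\alpha\sd$. Take $u_s=P_{s,t}\varphi_t$. For $\tau\ge1$, Lemma \ref{lem:back} gives $\HH u_s\le K\sd e^{-\lambda\tau}$. For $\tau\le1$ it gives
\[
\HH u_s(z)\le H_\tau(z):=\frac K\tau\int\Gamma_{K\tau}(y)|\varphi_t(z+y)-\varphi_t(z)|\,\rd y .
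\]
Here $\|H_\tau\|_{BL}\le C/\tau$ and $\|H_\tau\|_{L^1}\le K\sd\tau^{-1}\min(1,\alpha\sqrt\tau)$. Integrating in $\tau$, and using the density bound for $\rho_s$ when $s\ge1$, we get
\begin{equation}\label{gain}
\int_0^1\|H_\tau\|_{L^1}\,\rd\tau+\int_0^t\rho_s(\HH u_s)\,\rd s\le K\sd(1+\log\alpha).
\end{equation}

Let $E:=\sup_s\|\Delta_s\|_q$, which is finite by \eqref{bad}. By Lemma \ref{lem:window}(2) and $\|\Delta_t\|_{2q}\le C$, replacing $\rho^N_t(\gamma)$ with $\nu_t(\gamma)\ge1/K$ in \eqref{ident} costs $CN^{-1/2}$ in $L^q$. Hence \eqref{volterra} gives
\[
\|\Delta_t\|_q\le CN^{-1/2}+K\kappa\int_0^t\big\|\,|\Delta_s|\,\rho^N_s(\HH u_s)\big\|_q\,\rd s .
\]
By \eqref{Hu}, there is $\tau_0\in(0,1)$, independent of $t$ and $N$, such that the range $\tau\le\tau_0$ contributes at most $E/4$. The range $\tau\ge1$ contributes at most $K\kappa\sd E$. For $\tau_0\le\tau\le1$, we replace $\rho^N_s$ with $\nu_s$ and obtain
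\[
\big\|\,|\Delta_s|\,\rho^N_s(H_\tau)\big\|_q\le KE\|H_\tau\|_{L^1}+CN^{-1/2}.
\]
With \eqref{gain}, and Lemma \ref{lem:window}(1) for $t\le2$, we conclude that
\[
E\le CN^{-1/2}+\big(\tfrac14+K\kappa\,\sd(1+\log\alpha)\big)E .
\]
This $K$ does not depend on $q$, and we take $\eps_1=1/(4K)$.
\end{proof}

We now state the main result. Recall that $p_*=1+2\lambda/\sigma^2$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} and \eqref{standing} hold. There are constants $\eps_*>0$ and $N_0$, structural and hence independent of $\alpha$ and $\kappa$, such that the following holds whenever $N\ge N_0$ and
\begin{equation}\label{cond}
\kappa\,\sd\,(1+\log\alpha)\le\eps_* .
\end{equation}
\begin{enumerate}
\item For every $1\le p<p_*$,
\[
\sup_{t\ge0}\,\max_{i\le N}\,\EE|X^i_t-\OX^i_t|^p\le CN^{-p/2}.
\]
\item There is $a_N>0$ such that $\EE|X^i_t-\OX^i_t|^{p_*}\ge a_N\lfloor t\rfloor$ for all $t\ge0$. So the supremum in \textup{(1)} is infinite for every $p\ge p_*$. This part does not require \eqref{cond}.
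\item For every $n\le N$, with $C_n$ independent of $N$,
\[
\sup_{t\ge0}W_1\big(\Law(X^1_t,\dots,X^n_t),\rho_t^{\otimes n}\big)\le C_n/N .
\]
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:range}
Since $\sd\le K$, condition \eqref{cond} holds for every admissible $f$ when $\kappa\le1/(K(1+\log\alpha))$. Suppose in addition that $f(x)-\underline f\ge\eta\min(1,|x-x^*|)^\beta$ for a minimizer $x^*$ and some $\eta,\beta>0$. This is the usual inverse continuity condition \cite{FKR}. The local Lipschitz bound gives $\int e^{-\alpha(f-\underline f)}\rd x\ge\alpha^{-d}/K$. Splitting at $|x-x^*|=\alpha^{-1/(2\beta)}$, we find
\[
\sd^2+|x_\alpha-x^*|^2=\int|x-x^*|^2\gamma\,\rd x\le\alpha^{-1/\beta}+K\alpha^de^{-\eta(\alpha-1)/\sqrt\alpha}.
\]
So \eqref{cond} holds for all $\kappa\le\bar\kappa$ once $\alpha$ is large. For the Rastrigin function and its translates, any $\bar\kappa<1$ is allowed.
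\end{remark}

The exponent $p_*$ enters the proof through one scalar computation.

\begin{lemma}\label{lem:ito}
Let $\rd U=-\lambda(U-\xi)\,\rd t+\sigma\eta\,\rd B$ in $\RR$, where $|\xi|\le\zeta$ and $|\eta|\le|U|+\zeta$ for an adapted process $\zeta\ge1$. For $1\le p<p_*$,
\[
\sup_t\EE\jb{U_t}^p\le\EE\jb{U_0}^p+C\sup_t\EE\zeta_t^{2p}.
\]
If also $|\eta|\ge|U|-\zeta$, the drift of $\jb U^{p_*}$ is at most $C\zeta^2\jb U^{p_*-1}$ in absolute value.
\end{lemma}

\begin{proof}
The second derivative of $\jb U^p$ is $p(p-1)\jb U^{p-2}+p(2-p)\jb U^{p-4}\ge0$, and $\eta^2\le\jb U^2+4\zeta^2\jb U$. So the drift of $\jb U^p$ is at most
\[
-\tfrac{p\sigma^2}2(p_*-p)\jb U^p+C\zeta^2\jb U^{p-1}.
\]
For $p<p_*$, conclude by Young's inequality, localization and Gr\"onwall's lemma. Under the extra hypothesis we also have $\eta^2\ge\jb U^2-4\zeta^2\jb U$, which gives the matching lower bound on the drift.
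\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
Apply Lemma \ref{lem:ito} to each coordinate of $\sqrt N(X^i-\OX^i)$, with $\zeta=1+\sqrt N|\Delta|$. The initial value is zero, and Lemma \ref{lem:Delta} bounds $\EE\zeta_t^{2p}$ uniformly in $t$ and $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(2)]
We show that in each unit time interval the two processes separate with positive probability, and that each separation makes a lasting contribution to the $p_*$-th moment. In this proof $N\ge N_0$ is fixed, $C$ may depend on $N$, and $p=p_*$. Let $x_t$ and $\bar x_t$ be the first coordinates of $X^1_t$ and $\OX^1_t$.

\emph{Step 1: a separation persists.} Restart the clock at a deterministic time, from a state with $|X^i_0|\le L$ for all $i$ and $\bar x_0=rL$. Let $\varsigma:=\inf\{s:\bar x_s\le L\}$. We claim that there are $L_0$ and $r_0$, independent of the restart time, such that
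\begin{equation}\label{persist}
\EE\big[|x_s-\bar x_s|^p\mathbf 1_{\varsigma>s}\big]\ge1\qquad\text{for all }s\ge0,\ L\ge L_0,\ r\ge r_0 .
\end{equation}

Put $U=x/L$ and $\bar U=\bar x/L$, and let $r>1$. Before $\varsigma$, the drift of $\bar U^{p-1}$ equals
\[
(p-1)\Big(-\lambda+\frac{(p-2)\sigma^2}2+O(1/L)\Big)\bar U^{p-1}=\big(-\lambda+O(1/L)\big)\bar U^{p-1}.
\]
For $L\ge L_0$ this is at most $-\frac\lambda2\bar U^{p-1}$. Therefore
\[
\EE\int_0^\varsigma\bar U_s^{p-1}\rd s\le\frac2\lambda r^{p-1},\qquad\PP(\varsigma>s)\le r^{p-1}e^{-\lambda s/2}.
\]
The process $\bar U$ has all moments on bounded time intervals. Apply the second part of Lemma \ref{lem:ito} to it, with constant $\zeta$. Since $\bar U_\varsigma=1$, optional stopping gives
\[
\EE\big[\jb{\bar U_s}^p\mathbf1_{\varsigma>s}\big]\ge r^p-Cr^{p-1}-2^{p/2}.
\]

For $U$ take $\zeta=1+(\delta+|c^N|)/L$. By the last assertion of Theorem \ref{thm:conf}, its moments up to order $\lfloor aN\rfloor$ are bounded uniformly in time and in $L$. Fix $p'\in(\max(1,p-1),p)$. For a large structural $N_0$, Lemma \ref{lem:ito} bounds $\jb{U_s}$ in $L^{p'}$, and then $\zeta_s^2\jb{U_s}^{p-1}$ is bounded in $L^{1+\epsilon}$ for some $\epsilon=\epsilon(p)>0$. The second part of that lemma and H\"older's inequality give
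\[
\EE\jb{U_{s\wedge\varsigma}}^p\le2^{p/2}+C\int_0^\infty\PP(\varsigma>s')^{\epsilon/(1+\epsilon)}\rd s'\le C(1+\log r).
\]
Since $\jb\cdot$ is $1$-Lipschitz, \eqref{persist} follows for large $r$ from the triangle inequality in $L^p$.

\emph{Step 2: a separation occurs.} By \eqref{crude}, and Lemma \ref{lem:ito} with exponent $1$, there is $M_0$ such that each event
\[
E_n:=\{|\bar x_n|\le M_0,\ |X^i_n|\le M_0\text{ for all }i\},\qquad n=0,1,2,\dots,
\]
has probability at least $1/2$. We claim that for some $L\ge\max(L_0,M_0)$ and $a_N>0$, the event
\[
F_n:=\{\bar x_{n+1}\ge r_0L,\ |X^i_{n+1}|\le L\text{ for all }i\}
\]
satisfies $\PP(E_n\cap F_n)\ge a_N$ for all $n$. The idea is to push the whole swarm along the first axis. Its centre moves with it, which reduces its noise by a factor close to $1-\kappa$, whereas $\bar c$ stays bounded.

Condition on a state in $E_n$, and shift time to $[0,1]$. Let $z^i:=\arsinh X^i_1$ and $\bar z:=\arsinh\bar x$, where the subscript $1$ denotes the first coordinate. Write $\mathsf b^i,\Sigma^i$ and $\bar{\mathsf b},\bar\Sigma$ for their coefficients in \eqref{zsde}. For $A\ge1$, let $\phi^i$ be the piecewise linear path with values $z^i_0$, $0$, $A$ at times $0$, $\frac12$, $1$. Fix $\eta>0$ with $3\eta<\min(\delta,1-\kappa,\kappa/4)$. Let $\varsigma$ now be the exit time of $y:=(z^i-\phi^i)_{i\le N}$ from the open ball of radius $\eta$ in $\RR^N$. Below, $C$ is independent of $A$, of $n$ and of the state in $E_n$.

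The number $c^N_1/\kappa$ is a convex combination of the $X^i_1$. Before $\varsigma$, all of these are bounded on $[0,\frac12]$, while on $[\frac12,1]$,
\[
|c^N_1-\kappa X^i_1|\le(e^{2\eta}-1)\jb{X^i_1}\le3\eta\jb{X^i_1}.
\]
On the latter interval, $\Sigma^i/\sigma$ is therefore within $3\eta$ of $(\delta+(1-\kappa)|X^i_1|)/\jb{X^i_1}$. So before $\varsigma$ the drifts $\mathsf b^i,\bar{\mathsf b}$ are bounded by $C$, the coefficients $\Sigma^i,\bar\Sigma$ lie in $[1/C,C]$, and
\begin{equation}\label{faster}
\frac{\bar\Sigma}{\Sigma^1}\ge\frac{1-\kappa/4}{1-\kappa/2}\ge1+\frac\kappa4\qquad\text{if }s\ge\tfrac12\text{ and }z^1_s,\bar z_s\ge C .
\end{equation}

Let $v^i:=\mathbf1_{s<\varsigma}(\dot\phi^i-\mathsf b^i)/\Sigma^i$. By Girsanov's theorem, there is a measure $\QQ$ under which the processes $\tilde B^i:=B^i_1-\int v^i\rd s$ and $B^i_k$, $k\ge2$, are independent Brownian motions. Before $\varsigma$ we have $\rd y^i=\Sigma^i\rd\tilde B^i$. As in the proof of Theorem \ref{thm:conf}, ellipticity implies that the $\QQ$-drift of $\psi(y/\eta)$ is at least $-C\psi(y/\eta)$. Hence $\QQ(\varsigma>1)\ge e^{-C}=:2q_0$.

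The suprema over $[0,1]$ of $|\int\bar\Sigma\,\rd\tilde B^1|$ and of $|X^i_k|$, $k\ge2$, are bounded by $C$ in $L^2(\QQ)$. For the latter, use $|c^N_k|\le\max_i|X^i_k|$. So with $\QQ$-probability at least $q_0$, we have $\varsigma>1$ and all these suprema are at most $C$. On this event,
\[
\bar z_s\ge-C+2A\int_{1/2}^s\frac{\bar\Sigma}{\Sigma^1}\,\rd s',\qquad\tfrac12\le s\le1 .
\]
As $\bar\Sigma/\Sigma^1\ge1/C$, inequality \eqref{faster} applies from time $\frac12+C/A$ on. At the final time, therefore, $\bar z\ge(1+\kappa/4)A-C$, while $|X^i|\le\sinh(A+\eta)+C$ for all $i$. For large $A$, the event $F_n$ thus occurs with $L=e^A$. Fix such an $A$. The $v^i$ are bounded, so $\rd\QQ/\rd\PP$ is bounded in $L^2(\PP)$, uniformly in $n$ and in the state. The Cauchy--Schwarz inequality proves the claim.

\emph{Step 3: summation.} Consider the events
\[
E_n\cap F_n\cap\{\bar x_s>L\text{ for all }s\in[n+1,t]\},\qquad0\le n\le\lfloor t\rfloor-1 .
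\]
They are disjoint, because $\bar x_n\le L$ on $E_n$. By the Markov property and \eqref{persist}, each contributes at least $a_N$ to $\EE|x_t-\bar x_t|^p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(3)]
Put $\eps:=N^{-1/2}$. Linearizing $|x_k-c_k|$ in $c$ produces a sign function. We therefore first extend \eqref{Delta} to test functions with a jump smoothed at scale $\eps$.

\emph{Step 1: rough test functions.} Fix $k$ and $z_*\in\RR$, and let $W(z):=1+(|z_k-z_*|+\eps)^{-1/2}$. Call $g$ \emph{admissible} if $|g|\le1$ and $|g(z')-g(z)|\le W(z)|z'-z|^{1/2}$ for all $z,z'$. We claim that, uniformly in $t$, $z_*$ and admissible $g$,
\begin{equation}\label{roughtest}
\|(\rho^N_t-\rho_t)(g)\|_2\le C\eps .
\end{equation}
By Lemma \ref{lem:kernel}, the one-dimensional marginals of $\rho_s$ have densities at most $K(1+s^{-1/2})$. Thus $\rho_s(W)\le K(1+s^{-1/4})$. Since $\|W\|_{C^{1/2}}\le K/\eps$, estimate \eqref{Delta} gives $\|\rho^N_s(W)\|_4\le C(1+s^{-1/4})$.

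Use \eqref{duhamel} with $t_0=\max(t-1,0)$. Its first term is $O(\eps)$ in $L^2$: by independence if $t_0=0$, and otherwise by \eqref{Delta}, since then $\|u_{t_0}\|_{BL}\le K$. Lemma \ref{lem:back}(1) gives $\HH u_s\le K\tau^{-3/4}W$ and $|\nabla_zu_s|\le K\min(\tau^{-1/2},\tau^{-1/4}W)$. In particular $|\nabla_zu_s|^2\le K\tau^{-3/4}W$. Let $J:=\int_{t_0}^t\tau^{-3/4}(1+s^{-1/4})\rd s$, which is bounded in $t$. The martingale term has variance at most
\[
\frac KN\int_{t_0}^t\EE\big[(1+|\Delta_s|)^2\rho^N_s(|\nabla_zu_s|^2)\big]\rd s\le C\eps^2J .
\]
By \eqref{Delta}, the last term has $L^2$ norm at most $C\eps J$. This proves \eqref{roughtest}.

Now let $y_k:=x_k-\bar c_{s,k}$ and $z_*:=\arsinh\bar c_{s,k}$, and define
\[
\chi(y):=\max(-1,\min(1,y/\eps)),\qquad\vartheta(y):=(1+|y|/\eps)^{-2}.
\]
The functions $\chi(y_k)$ and $\vartheta(y_k)$ are admissible up to a structural factor. Indeed, as $|y_k|\ge|z_k-z_*|$, their $z$-derivatives are at most $K(1+|y_k|)/(|y_k|+\eps)\le KW^2$. If $|z'-z|\le\frac12W(z)^{-2}$, then $W\le\sqrt2\,W(z)$ on the segment $[z,z']$, and we integrate the derivative. For larger increments the supremum bound suffices.

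\emph{Step 2: linearization.} Let $g$ be bounded and $1$-Lipschitz in $x$, and let $u_s=P_{s,t}g$. For real $y,h$,
\[
\big||y-h|-|y|+h\chi(y)\big|\le2|h|\mathbf1_{|y|\le\max(|h|,\eps)}\le2|h|(2+|h|/\eps)^2\vartheta(y).
\]
Expanding the square in $\mathcal L_c$, we obtain $\mathcal D_su_s=\Delta_s\cdot G+\mathcal R$, where
\begin{gather*}
G_k:=\lambda\partial_ku_s-\sigma^2\big(y_k+\delta\chi(y_k)\big)\partial_k^2u_s,\\
|\mathcal R|\le Kw_{1/2}(\tau)\Big(|\Delta_s|^2+|\Delta_s|(2+|\Delta_s|/\eps)^2\sum_k\vartheta(y_k)\Big).
\end{gather*}
The function $G$ is deterministic and $|G|\le K\HH u_s$. The factors $y_k/\jb{x_k}$ and $1/\jb{x_k}$ are bounded and Lipschitz in $z$, and a product of two admissible functions is admissible up to a factor $2$. By Lemma \ref{lem:back}(2), $G_k$ is therefore $Cw_{3/4}(\tau)$ times an admissible function. Also $\rho_s(\vartheta(y_k))\le K\eps(1+s^{-1/2})$. From \eqref{Delta}, \eqref{roughtest} and the Cauchy--Schwarz inequality we get
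\[
\big|\EE\rho^N_s(\mathcal D_su_s)-\EE\Delta_s\cdot\rho_s(G)\big|\le C\eps^2\big(w_{3/4}(\tau)+w_{1/2}(\tau)(1+s^{-1/2})\big).
\]
The integral of the bracket over $s\in[0,t]$ is bounded in $t$. Take expectations in \eqref{duhamel} with $t_0=0$. For every bounded $g$ with Lipschitz constant $\operatorname{Lip}(g)$ in $x$, this gives
\begin{equation}\label{weak}
|\EE\rho^N_t(g)-\rho_t(g)|\le\frac CN\operatorname{Lip}(g)+K\int_0^t|\EE\Delta_s|\,\rho_s(\HH u_s)\,\rd s .
\end{equation}

\emph{Step 3: the bias of the consensus point.} By \eqref{ident} and \eqref{Delta},
\[
\rho_t(\gamma)\,|\EE\Delta_t|\le\kappa\,|\EE\rho^N_t(\varphi_t)-\rho_t(\varphi_t)|+C/N .
\]
Insert \eqref{weak}. For $t\le2$, since $\rho_t\in\GG$, we obtain $|\EE\Delta_t|\le C/N+C\int_0^t\tau^{-1/2}|\EE\Delta_s|\rd s$. The singular Gr\"onwall lemma then gives $|\EE\Delta_t|\le C/N$. For $t\ge2$, the bound $\rho_t(\gamma)\ge1/K$ and \eqref{gain} give
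\[
|\EE\Delta_t|\le C/N+K\kappa\,\sd(1+\log\alpha)\sup_s|\EE\Delta_s| .
\]
With $\eps_*:=\min(\eps_1,1/(2K))$ we conclude that $\sup_t|\EE\Delta_t|\le C/N$. By exchangeability, $\EE\rho^N_t(g)=\EE g(X^1_t)$. So \eqref{weak}, Lemma \ref{lem:back}(2) and Kantorovich duality prove the case $n=1$.

For general $n$, form $\lfloor N/n\rfloor$ disjoint blocks of $n$ particles. Each block solves an equation of the same form in $\RR^{nd}$, with centre $(c^N,\dots,c^N)$. The blocks have i.i.d.\ initial data, independent noises and a common law. Lemma \ref{lem:back}, estimate \eqref{volterra} and Steps 1--2 use only these facts and the bounds already proved for $\bar c$, $c^N$ and $\Delta$. Hence \eqref{weak} holds for the empirical measure of the blocks and $\rho_t^{\otimes n}$, with constants depending on $n$. The bound on $\EE\Delta$ completes the proof.
\end{proof}

\begin{remark}[Condition \eqref{cond} cannot be dropped]\label{rem:fail}
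Let $d=1$, $f(x)=(|x|-L)^2$ and $1/(p_*+1)<\kappa<1$. With $\pi$ as in \eqref{pi}, the law $\pi_c:=\pi(\cdot-c)$ is stationary for \eqref{meanfield} if $c=\kappa\mm(\pi_c)$. For $0<u<1$, Laplace's method gives
\[
\lim_{L\to\infty}\lim_{\alpha\to\infty}\mm(\pi_{uL})/L=\tanh\big((p_*+1)\artanh u\big),
\]
which exceeds $u/\kappa$ for small $u$. On the other hand, $\kappa\mm(\pi_c)<c$ for large $c$ by Lemma \ref{lem:m}. So if $L$ and then $\alpha$ are large, there is a stationary law $\pi_c$ with $c>0$. Take it as $\rho_0$.

For fixed large $N$, \eqref{particle} is a non-explosive elliptic diffusion, so it has at most one invariant law \cite[Chapter 4]{Kha}. By \eqref{crude}, its time-averaged laws are tight, and hence converge to that invariant law. By uniqueness, the latter is symmetric under $x\mapsto-x$. Testing with $\tanh$ gives $\sup_tW_1(\Law(X^1_t),\rho_t)\ge\pi_c(\tanh)>0$, a bound independent of $N$. Thus (1) and (3) both fail. Symmetry breaking in a double well is also discussed for related models in \cite{FHKM}.
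\end{remark}

\begin{remark}[The case $\delta=0$]\label{rem:zero}
Theorem \ref{thm:conf} and Lemma \ref{lem:window}(1) do not use $\delta>0$. Let $\delta\ge0$ and $2\le p<p_*$. It\^o's formula for the $p$-th power of each coordinate, with Young's inequality, gives $\sup_t\|X^i_t-\OX^i_t\|_p\le C\sup_t\|\Delta_t\|_p<\infty$. Next use \eqref{ident}, the bound $\mu(\gamma)\ge\theta\min_{\mathsf B_R}\gamma$ on $\GG$, estimate \eqref{bad} and the independence of the $\OX^i$. They give
\[
\|\Delta_t\|_p\le C\kappa\|X^i_t-\OX^i_t\|_p+CN^{-1/2}.
\]
None of these constants depends on $\kappa$. So for sufficiently small $\kappa$, depending on $\alpha$, Theorem \ref{main}(1) holds for these $p$ also when $\delta=0$. In particular, \eqref{HKbound} holds for $N\ge N_0$ with $2\lambda>\sigma^2$ and one initial moment.
\end{remark}

We end with a consequence for the algorithm of \cite{HK}, whose output at time $t$ is $\hat x_t:=\frac1{\kappa N}\sum_iX^i_t$. We have $\frac{\rd}{\rd t}\EE\OX^1_t=-\lambda(\EE\OX^1_t-\kappa\mm(\rho_t))$. Under the hypotheses of Theorem \ref{main}, part (3) and \eqref{mclose} therefore bound the bias of the output at every time $t\geq0$:
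\[
|\EE\hat x_t-x_\alpha|\le K\sd+C\big(e^{-\lambda t}+N^{-1}\big).
\]
Under the inverse continuity condition of Remark \ref{rem:range}, $x_\alpha\to x^*$ and $\sd\to0$ as $\alpha\to\infty$. The bias can then be made arbitrarily small, by taking first $\alpha$ and then $t$ and $N$ large, with $\kappa,\lambda,\sigma,\delta$ kept fixed.

\end{document}
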